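# Off-policy Evaluation for Multiple Actions without Completeness: Sharp Interaction Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem identifies policy values in Markov decision processes with $d$ simultaneous actions and unobserved confounders, provided that an auxiliary variable is complete for the confounder. In a linear factor model with $q$ confounders this takes $q$ instruments, and no finite-valued variable qualifies. We replace completeness by a weaker condition indexed by $k$, the largest number of actions that interact in the response. The case $k=d$ recovers the existing theorem. For Gaussian factor models with loadings in general position, one generic finite-valued auxiliary variable with enough levels identifies policy values if and only if $k\le d-q$. With no auxiliary variable, the exact threshold is $k\le(d-q)/2$. Every action may have a nonparametric effect that varies arbitrarily with the confounder. For a confounder with $K$ classes, the number of auxiliary levels needed falls from $K$ to $\min\{K,\lfloor d/(d-k)\rfloor\}$, and this is sharp. For finite models we also give an estimator whose error bound is linear in the horizon up to a logarithm.

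## Keywords

Off-policy Evaluation, Multiple Actions, Unobserved Confounding, Completeness, Interaction Order

## 1 Introduction

Off-policy evaluation (OPE) asks how a new decision rule would perform, using only records produced under an older one. Consider a clinic that adjusts several blood-pressure drugs at each visit. Salt intake, stress and sleep are not recorded, yet they influence both the doses and the patient's response. An analysis that ignores them attributes their effects to the drugs.

The authors of [1] treat this problem by carrying the auxiliary variable method of Miao et al. [14] over to sequential decisions. Their Theorem 4.1 rests on an *equivalence* assumption, which recovers the law of the confounder from the dependence among the actions, and on a *completeness* assumption, which recovers the response. Completeness is demanding. With three hidden factors and a linear first stage, the clinic needs three instruments. An instrument such as the identity of the prescriber, which takes finitely many values, is never complete for a continuous confounder.

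The reason is that completeness solves a separate inverse problem at each action vector. These problems are linked once the highest-order interactions among the actions are absent. We determine how much the links are worth. Call a response *of order $k$* if it is a sum of unknown functions, each involving the confounder and at most $k$ actions. Our contributions are as follows.

- We extend Theorem 4.1 of [1] to every order $k$, with the original as the case $k=d$ (Theorem 4.1).
- For factor models we give a necessary and sufficient condition for identification and compute its thresholds (Theorem 4.2 and Corollary 4.3). One auxiliary variable handles $q$ confounders once the top $q$ interaction orders are excluded.
- For mixture models we find the exact rank condition (Theorem 4.5) and give an estimator (Section 5).

Table 1 compares these results with earlier ones.

| Confounder | Auxiliary variable | Known [1, 14, 19] | This paper |
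|---|---|---|---|
| $q$ factors | none | at most $(d-q)/2$ actions have an effect | all may have an effect; iff $k\le(d-q)/2$ |
| $q$ factors | $r<q$ generic linear instruments | not complete | iff $k\le(d-q+r)/2$ |
| $q\ge2$ factors | one scalar, nondegenerate polynomial first stage | not complete | holds for $k\le d-q$; fails for $k\ge d-q+2$ |
| $q$ factors | one finite-valued, enough generic levels | not complete | iff $k\le d-q$ |
| $K$ classes | one with $L$ generic levels | $L\ge K$ | $L\ge\min\{K,\lfloor d/(d-k)\rfloor\}$ |

**Table 1: Conditions for identification. The factor rows assume loadings in general position, and their converses assume Gaussian factors.**

## 2 Related Work

### 2.1 Off-policy Evaluation

Importance sampling [17], direct regression and doubly robust estimation [10] all require that the recorded state account for the choice of action. Our estimator has the form of a weighted backward recursion, with weights that also remove hidden confounding.

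### 2.2 OPE with unobserved confounders

Without further structure, confounded policy values can only be bounded [11, 12]. Point identification has been obtained from instruments [22] and from pairs of proxies [5].

For static problems with many treatments, Wang and Blei [21] proposed to learn the confounder from the treatments. D'Amour [6] showed that this alone does not identify their effects. Kong et al. [13] obtain identification for a parametric binary outcome. Miao et al. [14] give two nonparametric results: the auxiliary variable theorem used in [1], and a null treatments theorem allowing at most $(d-q)/2$ confounded treatments to have an effect. Shi et al. [19] reach the same sparsity level by $\ell_0$ minimization in linear models. For the factor model below and bounded continuous responses, both results of [14] follow from Corollary 4.3(i).

Saha et al. [18] handle a categorical confounder by learning a mixture and then fitting class-specific outcome models. We use the same linear independence condition, and determine which interaction classes the second stage can recover. Newey and Stouli [15] allow limited instrument variation when the outcome regression is a combination of known functions of either the treatment or a control variable. Our responses are nonparametric in both.

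Three existing ideas enter our proofs. The lists in Theorem 4.2 are those of list decoding [7]. Lemma A.1 is a Fourier uniqueness result in the spirit of Heisenberg uniqueness pairs [8, 9], and it inverts a matrix of aliased frequencies as in generalized sampling [16]. Lemma A.2 is a dimension count of the kind used by Sontag [20].

## 3 Preliminaries

### 3.1 Data-Generating Process

Step $t\in\{0,\dots,T-1\}$ involves a state $S_t$, a hidden confounder $U_t$, an auxiliary variable $Z_t$, actions $A_t\in\mathcal A_1\times\dots\times\mathcal A_d$ and a bounded reward $R_t$. All spaces are standard Borel. Each $\mathcal A_j\subseteq\mathbb R$ is a finite set with counting measure or an interval with Lebesgue measure. Everything except $U_t$ is logged.

**Assumption 1.** *For every $t$:*

*(i) Memorylessness: the law of $(U_t,Z_t,A_t)$ given the past depends only on $S_t$.*

*(ii) Ignorability and exclusion: given all earlier variables, $(R_t,S_{t+1})$ has a law $p_t(\cdot\mid S_t,A_t,U_t)$ that does not change with the policy.*

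*(iii) Positivity: $A_t$ has a positive density given $(S_t,U_t)$.*

This is the setting of [1], except that $U_t$ may depend on $S_t$. We write $\mu_t(\cdot\mid s)$ for its conditional law.

### 3.2 Problem Formulation

A target policy draws $A_t$ from $\pi_t(\cdot\mid S_t)$, and may be deterministic. Set $V_T=0$ and

$$Q_t(s,a,u)=\int\{r+V_{t+1}(s')\}\,p_t(dr,ds'\mid s,a,u),$$

$$V_t(s)=\iint Q_t(s,a,u)\,\mu_t(du\mid s)\,\pi_t(da\mid s).$$

We seek the average reward $J^\pi=\mathbb E[V_0(S_0)]/T$.

### 3.3 Challenges of evaluating policy value

The logged data reveal averages of $Q_t(s,a,\cdot)$ under the posteriors $p(u\mid s,a,z)$. The value needs its average under $\mu_t$. If $Z_t$ has $L$ levels, there are only $L$ equations for an unknown function of $u$ at each $a$. Any further information must come from other action vectors.

## 4 Identification of policy value

### 4.1 The Auxiliary Variables Assumption

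For $1\le k\le d$, let $\mathcal F_k$ consist of the functions

$$f(a,u)=\sum_{I\subseteq\{1,\dots,d\},\,|I|=k}f_I(a_I,u),$$

where each $f_I$ is bounded, measurable and continuous in $a_I$. From now on we condition on $(t,S_t=s)$ and usually omit it. The *behaviour model* is a class of laws for $(U,Z,A)$ containing the true one. A member is *admissible* if it yields the logged law of $(Z,A)$.

**Assumption 2.** *For every $t$ and $s$:*

*(i) Order: $Q_t(s,\cdot,\cdot)\in\mathcal F_k$.*

*(ii) Equivalence: each admissible law is the law of $(g(U),Z,A)$ for a bimeasurable bijection $g$.*

*(iii) $k$-completeness: if $f\in\mathcal F_k$ and $\mathbb E[f(A,U)\mid A,Z]=0$ a.s., then $f(A,U)=0$ a.s.*

Part (i) holds for every policy if the mean reward and the conditional mean of every bounded function of $S_{t+1}$ lie in $\mathcal F_k$. One need not know which actions interact.

For $k=d$, part (i) asks only for continuity in $a$, which is automatic for discrete actions. The completeness assumption of [1], applied to each $f(a,\cdot)$, implies (iii) for every $k$.

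### 4.2 Identification of policy value

**Theorem 4.1.** *Under Assumptions 1 and 2, $J^\pi$ is identified by backward recursion. For almost every logged $s$ and any admissible law $\tilde P$, the equation*

$$\mathbb E[R_t+V_{t+1}(S_{t+1})\mid s,A,Z]=\tilde{\mathbb E}[f(A,U)\mid A,Z]\tag{1}$$

*has a solution $f\in\mathcal F_k$. Every solution gives $V_t(s)=\iint f(a,u)\,\tilde P(du)\,\pi_t(da\mid s)$.*

*Proof.* See Appendix A.1. □

*Remark 1.* The formula displayed in Theorem 4.1 of [1] does not contain the target policy. We read that theorem as the identification claim described in its remarks, which is the case $k=d$ above.

Theorem 4.1 is a simple reduction. The main work is to decide when its hypotheses hold. We do this for factor and mixture models, the two families for which [1] intends its equivalence assumption.

We say that a behaviour model *identifies at order $k$* if Assumption 2(ii)–(iii) hold. It *fails at order $k$* if there are two one-state environments with the given behaviour law and mean rewards in $\mathcal F_k$ that generate the same logged law, but give some constant policy different values.

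### 4.3 Factor models

Suppose that

$$A=\alpha U+\eta(Z)+\varepsilon,\qquad \varepsilon\sim N(0,\Psi),\tag{2}$$

where $U,Z,\varepsilon$ are independent and $\Psi$ is diagonal and positive definite. The confounder $U\in\mathbb R^q$ has mean zero, identity covariance and an otherwise arbitrary law $\mu$. Only $q$ is known, and all the unknowns may vary with $(t,s)$.

As in [14], we impose the Anderson–Rubin condition: after any row of $\alpha$ is deleted, two disjoint sets of rows of rank $q$ remain. We say that $\alpha$ is in *general position* if any $q$ rows are independent. In that case the condition is $d\ge2q+1$.

Write $\|\cdot\|_0$ for the number of nonzero coordinates, and put

$$\Gamma=\alpha^\top\Psi^{-1},\qquad b(z)=\Gamma\eta(z),\qquad \delta=\min_{\tau\ne0}\|\Gamma^\top\tau\|_0 .$$

Thus $\delta$ is the smallest number of actions moved by any direction of the confounder. In general position, $\delta=d-q+1$. Let $B\subseteq\mathbb R^q$ be the support of $b(Z)$. For $\xi\in\mathbb R^d$ define the *list*

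$$\mathcal L_k(\xi)=\{\tau\in\mathbb R^q:\|\xi+\Gamma^\top\tau\|_0\le k\},\qquad \Lambda_k=\sup_\xi|\mathcal L_k(\xi)|.$$

If $k\ge\delta$, then $\mathcal L_k(0)$ contains a line. If $k<\delta$, each set of $k$ coordinates supports $\xi+\Gamma^\top\tau$ for at most one $\tau$, so $\Lambda_k\le\binom dk$.

We say that $Z$ *separates lists* if, for every $\xi$, the functions $b\mapsto e^{i\tau\cdot b}$ with $\tau\in\mathcal L_k(\xi)$ are linearly independent on $B$. This property is determined by the logged law of $(Z,A)$.

**Theorem 4.2.** *Consider model (2).*

*(a) If $k<\delta$ and $Z$ separates lists, the model identifies at order $k$.*

*(b) If $U$ is Gaussian and $Z$ does not separate lists, the model fails at order $k$. The two environments can be chosen to disagree on almost every constant policy.*

*Proof.* See Appendix A.2. □

**Corollary 4.3.** *The positive claims below hold for every $\mu$, and the negative claims hold for Gaussian $\mu$.*

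*(i) Let $\eta(z)=\eta_0+Hz$, where the support of $Z\in\mathbb R^r$ has nonempty interior. Put*

$$\delta_0=\min\{\|\Gamma^\top\tau\|_0:\tau\ne0,\ \tau^\top\Gamma H=0\},\qquad\min\emptyset=\infty.$$

*The model identifies if $2k<\delta_0$ and fails otherwise. With no auxiliary variable, the same holds with $\delta_0=\delta$.*

*(ii) Let $Z$ be scalar with an interval in its support, let $\eta$ be polynomial, and let the affine hull of $B$ be $\mathbb R^q$. The model identifies at every $k<\delta$. If $\alpha$ is in general position and $q\ge2$, it fails for $k\ge d-q+2$.*

*(iii) Let $Z$ take $L<\infty$ values. The model fails if $k\ge\delta$ or $L<\Lambda_k$. If $k<\delta$ and $L\ge\Lambda_k+k$, it identifies for Lebesgue-almost every $(\eta(1),\dots,\eta(L))$.*

*Proof.* See Appendix A.3. □

*Remark 2.* At $k=d$, part (i) requires $\operatorname{rank}(\Gamma H)=q$, which is the completeness condition of [14, Proposition 1]. In this model, therefore, completeness cannot be weakened without restricting the response. For $\alpha$ in general position and generic $H$ with $r<q$, we have $\delta_0=d-q+r+1$.

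*Remark 3.* In general position $\Lambda_{d-q}=\binom dq$, because for generic $\xi$ the hyperplanes $\{\tau:(\xi+\Gamma^\top\tau)_j=0\}$ meet $q$ at a time in distinct points. The number of levels needed at the largest feasible order thus lies between $\binom dq$ and $\binom dq+d-q$.

Boundedness matters when there is no auxiliary variable, since linear responses are then not identified [6]. The threshold in part (iii) does not depend on it.

**Proposition 4.4.** *Allow rewards to be unbounded and the $f_I$ to grow polynomially in $(a,u)$, with all expectations in Section 3.2 and (1) finite. If $k<\delta$ and $Z$ takes $L\ge\binom dk^q+d-q$ values, then model (2) identifies at order $k$ for almost every $\eta$.*

*Proof.* See Appendix A.4. □

### 4.4 Mixture models

Let $d\ge3$, $U\in\{1,\dots,K\}$ and $Z\in\{1,\dots,L\}$, with $P(u,z)>0$ throughout. Given $(u,z)$, let the actions be independent with densities proportional to $h_j(a_j,z)\,p_j(a_j\mid u)>0$. For each $j$, assume that the $K$ densities $p_j(\cdot\mid u)$ are linearly independent.

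This covers proxies ($h_j=1$) and instruments that shift logits or Gaussian means. The joint density has the form

$$p(u,z,a)=x_u(z)\,h(a,z)\,P_u(a),\qquad P_u(a)=\prod_jp_j(a_j\mid u),\tag{3}$$

with $h=\prod_jh_j$ and positive vectors $x_u\in\mathbb R^L$. Up to row and column scaling, the $x_u$ are the rows of the matrix $[P(u\mid a,z)]$. Completeness says that all $K$ of them are independent.

**Theorem 4.5.** *Let $\ell=\min\{K,\lfloor d/(d-k)\rfloor\}$, with $\ell=K$ when $k=d$.*

*(a) If every $\ell$ of the vectors $x_u$ are linearly independent, model (3) identifies at order $k$.*

*(b) If $k<d$, the action sets are finite and some $\ell$ of these vectors are dependent, the model fails at order $k$.*

*Proof.* See Appendix A.5. □

*Remark 4.* No auxiliary variable is needed when $k<d/2$. A binary one with distinct ratios $x_u(1)/x_u(2)$ suffices when $k<2d/3$. If only the $d$-way interaction is absent, $d$ generic levels suffice for any $K$.

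## 5 Estimation

Assume the setting of Theorem 4.5(a), with finite action sets, a finite state space $\mathcal S$ and rewards in $[0,1]$. Let the mean reward and all transition probabilities lie in $\mathcal F_k$. For each $(t,s)$ consider the linear system

$$\sum_{a,z}p(u,z,a)\,\phi(a)\,w(a,z)=P(u)\sum_a\pi_t(a\mid s)\,\phi(a).\tag{4}$$

It has one equation for each $u$ and each $\phi$ in a basis of the order-$k$ functions of $a$. By $k$-completeness it has full row rank. Its minimum-norm solution $w$ therefore exists and is smooth in the behaviour law.

By linearity, $\mathbb E[wf(A,U)]=\iint f\,d\mu_t\,d\pi_t$ for all $f\in\mathcal F_k$. Weighting by $w$ thus yields the target policy's mean reward $r^\pi$ and transition matrix $P^\pi$. In particular, $T^{-1}\sum_tR_t\prod_{j\le t}w_j(S_j,A_j,Z_j)$ is unbiased for $J^\pi$.

To avoid the product of weights, we use a backward recursion on $N$ independent trajectories. Fit the behaviour law, for instance by spectral methods [3], and solve (4) to get $\hat w$. Set $\hat V_T=0$. Let $\hat V_t(s)$ be the average of $\hat w\{R_t+\hat V_{t+1}(S_{t+1})\}$ over the visits to $(t,s)$, clipped to $[0,T-t]$.

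**Proposition 5.1.** *Let $n$ be the smallest number of visits to a pair $(t,s)$. With probability at least $1-\beta$,*

$$\frac1T\|\hat V_0-V_0\|_\infty\le T\left\{\|\hat w-w\|_\infty+\|w\|_\infty\sqrt{\frac{2\log(T|\mathcal S|2^{|\mathcal S|+1}/\beta)}{n}}\right\}.$$

*Proof.* See Appendix A.6. □

If every $(t,s)$ has positive probability, any $\sqrt N$-consistent fit of the behaviour law therefore gives a $\sqrt N$-consistent value estimate.

## 6 Examples

Both examples are exact consequences of the theorems. We report no simulations.

**Six actions and one confounder.** These are the dimensions simulated in [1]. In model (2) with nonzero loadings, $\Lambda_k=1,1,2,3,6$ for $k=1,\dots,5$. Bounded pairwise interactions need no auxiliary variable. At $k=5$, eleven generic levels suffice.

At $k=3$, separation means that $B$ is not contained in an arithmetic progression. So $B=\{0,1,\sqrt2\}$ identifies, while $B=\{0,1,2\}$ fails for Gaussian $U$. Equally spaced levels fail however many there are, so the exceptional set in Corollary 4.3(iii) cannot be removed.

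**Twenty actions and three confounders.** Take loadings in general position. Completeness needs three linear instruments, and the null treatments theorem needs twelve actions to have no effect. Corollary 4.3 lets all twenty have an effect. It permits interactions of order 8 with no instrument, and of order 17 with one scalar instrument that has a generic cubic first stage.

## 7 Conclusion

The auxiliary information needed for multi-action OPE depends on the interaction order of the response, and we have found sharp conditions in factor and mixture models.

The order restriction has content: it excludes a general nonlinear function of the sum of all doses. We retain memoryless confounding from [1], and the factor results use Gaussian action noise. We leave open estimation rates in the factor model and the case $k=d-q+1$ of Corollary 4.3(ii).

## A Appendix

### A.1 Proof of Theorem 4.1

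Let $\tilde P$ be the law of $(g(U),Z,A)$. By Assumptions 1(ii) and 2(i), the function $Q_t(s,a,g^{-1}(u))$ belongs to $\mathcal F_k$ and solves (1).

If $f$ is another solution, then $f(a,g(u))-Q_t(s,a,u)$ lies in $\mathcal F_k$ and has conditional mean zero. It vanishes almost surely by $k$-completeness. By positivity and continuity, it vanishes at every $a$ for $\mu_t$-almost every $u$. Integration gives the formula for $V_t(s)$.

Changing $V_{t+1}$ on a null set of the logged law of $S_{t+1}$ does not change the left side of (1) for almost every logged $s$. Backward induction therefore identifies $V_0(S_0)$ almost surely, and hence $J^\pi$. □

### A.2 Proof of Theorem 4.2

Call $\xi$ *$k$-sparse* if $\|\xi\|_0\le k$. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

**Lemma A.1.** *Let $E\subseteq\mathbb R^d$ be a subspace such that $E^\perp$ contains no nonzero $k$-sparse vector, and let $Y\subseteq\mathbb R^d$ be nonempty. Suppose that whenever $\xi_1,\dots,\xi_M$ are distinct, $k$-sparse and congruent modulo $E^\perp$, the functions $e^{i\xi_l\cdot y}$ are linearly independent on $Y$. If $F$ is bounded and continuous, has only $k$-sparse vectors in its spectrum, and vanishes on $E+Y$, then $F=0$.*

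*Proof.* The spectrum lies in a union of distinct subspaces $X_1,\dots,X_n$ consisting of $k$-sparse vectors. Initially these are the coordinate subspaces. Let $X_1$ have the largest dimension. If $X_1=\{0\}$, then $F$ is a bounded polynomial with a zero, so $F=0$.

Otherwise we show that $X_1$ can be replaced by finitely many of its proper subspaces. This lowers either the largest dimension or the number of subspaces attaining it, so repetition proves the lemma.

**Step 1. Regular frequencies.** Let $\Pi$ be the orthogonal projection onto $E$. It is injective on each $X_l$. Put $W=\Pi X_1$, and number the subspaces so that $\Pi X_l=W$ exactly for $l\le M$. For these $l$, let $\lambda_l:W\to X_l$ be the inverse of $\Pi$.

Call $\zeta\in W$ *regular* if it lies in no $\Pi X_l$ with $l>M$ and the vectors $\lambda_1\zeta,\dots,\lambda_M\zeta$ are distinct. For $l>M$, the subspace $W\cap\Pi X_l$ is proper in $W$ because $\dim X_1$ is maximal. The maps $\lambda_l$ are distinct because their ranges are. The irregular points therefore form a finite union of proper subspaces of $W$.

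It remains to show that $\lambda_1\zeta_0$ is outside the spectrum whenever $\zeta_0$ is regular.

**Step 2. Localization.** By hypothesis there are $y_1,\dots,y_M\in Y$ such that the matrix

$$\mathsf M(\zeta)=\big(e^{i(\lambda_l\zeta)\cdot y_j}\big)_{j,l}$$

is invertible at $\zeta_0$. Choose a closed ball $O\subset E$ centred at $\zeta_0$ that misses $\Pi X_l$ for all $l>M$. Take it so small that $\mathsf M$ is invertible on $O\cap W$ and the compact sets $C_l=\lambda_l(O\cap W)$ are disjoint.

Let $\varphi$ be a Schwartz function on $E$ with $\hat\varphi$ supported in $O$ and $\hat\varphi(\zeta_0)\neq0$. Define

$$g(a)=\int_EF(a-e)\varphi(e)\,de.$$

This function is bounded and continuous, and it vanishes on $E+Y$. Its transform $(\hat\varphi\circ\Pi)\hat F$ is supported in $\bigcup_lC_l$. Smooth compactly supported cutoffs in frequency give $g=\sum_{l\le M}g_l$, where $g_l$ is bounded and smooth with spectrum in $C_l$.

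**Step 3. Reduction to $W$.** Take $v\perp X_l$. The distribution $\hat g_l$ has finite order and is supported where $v\cdot\xi=0$, so a power of $v\cdot\xi$ annihilates it. Hence $g_l$ is a polynomial on every line in direction $v$. Being bounded, it is constant on these lines.

The adjoint $\lambda_l^\top:\mathbb R^d\to W$ has kernel $X_l^\perp$. It fixes $W$, since $(\lambda_l\zeta)\cdot w=\zeta\cdot w$ for $w\in W$. Therefore

$$g_l(a)=\psi_l(\lambda_l^\top a),\qquad\psi_l=g_l|_W .$$

The spectrum of $\psi_l$ lies in the orthogonal projection of $C_l$ onto $W$, which is $O\cap W$.

**Step 4. Inversion.** For $w\in W$ and each $j$,

$$0=g(w+y_j)=\sum_l\psi_l(w+\lambda_l^\top y_j).$$

Taking Fourier transforms on $W$ gives $\mathsf M(\zeta)(\hat\psi_1,\dots,\hat\psi_M)^\top=0$. The matrix has a smooth inverse near the supports, so every $\psi_l$ is zero. Thus $(\hat\varphi\circ\Pi)\hat F=0$, and $\hat F$ vanishes near $\lambda_1\zeta_0$. □

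**Equivalence.** The logged law determines $\eta(Z)=\mathbb E[A\mid Z]$ and the residual covariance $\alpha\alpha^\top+\Psi$. Under the row deletion condition, this matrix determines $\Psi$, and it determines $\alpha$ up to right multiplication by an orthogonal matrix [4, Theorem 5.1]. Dividing the characteristic function of the residual by that of $\varepsilon$ gives the law of $\alpha U$. Every admissible law is therefore obtained by an orthogonal transformation of $U$.

**Part (a).** Let $f\in\mathcal F_k$ have conditional mean zero, and set

$$G(a,x)=\int f(a,u)\exp\{u\cdot x-\tfrac12u^\top\Gamma\alpha u\}\,\mu(du).$$

The matrix $\Gamma\alpha$ is positive definite. So $G$ is jointly continuous and is analytic in $x$. For fixed $x$, it is a sum of bounded continuous functions of $k$ coordinates of $a$, and its spectrum consists of $k$-sparse vectors. Bayes' rule and continuity give

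$$G(a,\Gamma a-b)=0\qquad(a\in\mathbb R^d,\ b\in B).\tag{5}$$

Fix $x$, and take $E=\ker\Gamma$ and $Y=\{y:\Gamma y-x\in B\}$. By (5), $G(\cdot,x)$ vanishes on $E+Y=Y$. Since $k<\delta$, the space $E^\perp=\operatorname{range}\Gamma^\top$ has no nonzero $k$-sparse vector.

Congruent $k$-sparse vectors have the form $\xi_l=\xi+\Gamma^\top\tau_l$ with $\tau_l\in\mathcal L_k(\xi)$. For $y\in Y$,

$$e^{i\xi_l\cdot y}=e^{i\xi\cdot y}\,e^{i\tau_l\cdot x}\,e^{i\tau_l\cdot b},\qquad b=\Gamma y-x.$$

Here $b$ ranges over all of $B$, because $\Gamma$ is onto. Separation makes these functions independent on $Y$.

Lemma A.1 now gives $G\equiv0$. By uniqueness of Laplace transforms, $f(a,\cdot)=0$ $\mu$-almost everywhere for each $a$. The law of $(A,U)$ has a density with respect to $da\,\mu(du)$, so $f(A,U)=0$ almost surely.

**Part (b).** We prove failure whenever some list $\mathcal L_k(\xi)$ carries a nonzero, compactly supported complex measure $c$ with

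$$\int e^{i\tau\cdot b}\,c(d\tau)=0\qquad(b\in B).\tag{6}$$

If separation fails, a finitely supported $c$ of this kind exists.

Put $\Omega=\mathrm{Id}+\Gamma\alpha$. Given $(a,z)$, the confounder is normal with mean $\Omega^{-1}(\Gamma a-b(z))$ and covariance $\Omega^{-1}$. Define

$$f(a,u)=\int\exp\{i(\xi+\Gamma^\top\tau)\cdot a-i\tau^\top\Omega u+\tfrac12\tau^\top\Omega\tau\}\,c(d\tau).$$

Splitting the integral according to the support of $\xi+\Gamma^\top\tau$ shows that the real and imaginary parts of $f$ lie in $\mathcal F_k$. The Gaussian characteristic function gives

$$\mathbb E[f(A,U)\mid a,z]=e^{i\xi\cdot a}\int e^{i\tau\cdot b(z)}c(d\tau)=0,$$

$$\int f(a,u)\,\mu(du)=\int e^{i(\xi+\Gamma^\top\tau)\cdot a}\,e^{(\tau^\top\Omega\tau-|\Omega\tau|^2)/2}\,c(d\tau).$$

As $\Gamma^\top$ is injective, the second expression is the Fourier transform of a nonzero compactly supported measure. It is thus analytic and not identically zero. For $f_0$ equal to one of $\operatorname{Re}f$ and $\operatorname{Im}f$, we get $\int f_0(a,u)\mu(du)\ne0$ for almost every $a$.

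Take Bernoulli rewards with means $\frac12\pm\epsilon f_0$ for a small $\epsilon>0$. The two environments have the same logged law and different values at all such $a$. □

### A.3 Proof of Corollary 4.3

**Lemma A.2.** *Let $O\subseteq\mathbb R^n$ be open. Let $\phi_1,\dots,\phi_M:O\times\mathbb R^q\to\mathbb C$ be real-analytic, and linearly independent in $b$ for each $\theta\in O$. If $L\ge M+n$, then for almost every $(b_1,\dots,b_L)$ the matrix $(\phi_l(\theta,b_z))_{z,l}$ has rank $M$ for all $\theta\in O$.*

*Proof.* Consider a point $(\theta,b_1,\dots,b_L)$ where the rank is $r<M$. Choose an invertible $r\times r$ submatrix and one further column. For each of the other $L-r$ rows $z$, the bordered determinant vanishes at this point.

As a function of $b_z$, that determinant is a nontrivial combination of the $\phi_l(\theta,\cdot)$, so it is analytic and not identically zero. Hence the real or imaginary part of one of its $b_z$-derivatives, possibly of order zero, vanishes at the point and has nonzero $b_z$-gradient there.

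Each of these $L-r$ functions involves a different one of the remaining variables $b_z$ and none of the others, so their gradients are independent. The point therefore lies on one of countably many submanifolds of dimension $n+qL-(L-r)\le qL-1$. Their projections to $\mathbb R^{qL}$ are null. □

**Part (i).** Suppose $2k<\delta_0$. Analyticity extends (5) to $b=\Gamma(\eta_0+Hz)$ for all $z\in\mathbb R^r$. So $G(\cdot,x)$ vanishes on a translate of $E=\ker\Gamma+\operatorname{range}H$, and

$$E^\perp=\{\Gamma^\top\tau:\tau^\top\Gamma H=0\}.$$

No two distinct $k$-sparse vectors are congruent modulo this space. Lemma A.1 applies with $Y$ a single point, and we conclude as in Theorem 4.2(a).

If $2k\ge\delta_0$, let $\tau$ attain $\delta_0$ and write $\Gamma^\top\tau=\xi'-\xi$ with $\xi,\xi'$ both $k$-sparse. Then $\{0,\tau\}\subseteq\mathcal L_k(\xi)$, while $e^{i\tau\cdot b}$ is constant on $B$. Theorem 4.2(b) applies. The case of no auxiliary variable is $H=0$.

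**Part (ii).** For distinct $\tau_l$, the polynomials $\phi_l(z)=i\tau_l\cdot b(z)$ have nonconstant differences. Suppose that $\sum_lp_le^{\phi_l}=0$ on an interval, with nonzero polynomials $p_l$ and as few terms as possible. Divide by $e^{\phi_1}$ and differentiate $\deg p_1+1$ times. The first term disappears. The others do not, because $p\mapsto p'+p\phi'$ is injective on polynomials when $\phi'\ne0$. This contradicts minimality, so $Z$ separates lists.

For the negative claim, choose independent $\tau_1,\tau_2$ such that $\Gamma^\top\tau_1$ and $\Gamma^\top\tau_2$ vanish on the first $q-2$ coordinates. Their span lies in $\mathcal L_k(0)$. Two polynomials in one variable are algebraically dependent, so $p(\tau_1\cdot b(z),\tau_2\cdot b(z))\equiv0$ for some polynomial $p\ne0$.

Take $0\ne\chi\in C_c^\infty(\mathbb R^2)$. Let $c$ be the image of $[p(i\nabla)\chi](\theta)\,d\theta$ under $\theta\mapsto\theta_1\tau_1+\theta_2\tau_2$. Its Fourier transform is $p(\tau_1\cdot b,\tau_2\cdot b)$ times a nonzero analytic function. Thus $c\neq0$ and (6) holds.

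**Part (iii).** More than $L$ functions on $L$ points are dependent. With Theorem 4.2(b), this proves the negative claims.

For the positive claim, consider a list $\tau_1,\dots,\tau_M$, where $M\le\Lambda_k$. Replacing $\xi$ by $\xi+\Gamma^\top\tau_1$ multiplies all the exponentials by one nonvanishing function, so we may assume $\tau_1=0$.

Fix sets $I_1,\dots,I_M$ of size $k$. The tuples $(\xi,\tau_2,\dots,\tau_M)$ for which each $\xi+\Gamma^\top\tau_l$ is supported in $I_l$ form a linear space. Since $k<\delta$, such a tuple is determined by $\xi\in\mathbb R^{I_1}$, so the space has dimension at most $k$.

Apply Lemma A.2 to the functions $e^{i\tau_l\cdot b}$ on the open subset where the $\tau_l$ are distinct. There are finitely many choices of $M$ and of the $I_l$, so almost every $(b(1),\dots,b(L))$ separates all lists. As $\Gamma$ is onto, the same holds for almost every $\eta$. □

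### A.4 Proof of Proposition 4.4

Equation (5) still holds, and $G(\cdot,x)$ now has polynomial growth. Let $E=\ker\Gamma$ and $D=\binom dk$, and let $\Gamma^+$ be a right inverse of $\Gamma$.

For $|I|=k<\delta$, the coordinate projection $E\to\mathbb R^I$ is onto. Choose linear maps $\Theta_I:\mathbb R^q\to E$ with $(\Theta_Ib)_I=(\Gamma^+b)_I$. For fixed $x$ and $e\in E$,

$$F_b(e):=G(e+\Gamma^+(x+b),x)=\sum_Ig_I(e+\Theta_Ib),$$

where the $g_I$ are continuous functions of polynomial growth on $E$. Hence $\hat F_b=\sum_Ie^{i\zeta\cdot\Theta_Ib}\,\hat g_I$. By (5), $F_b=0$ for $b\in B$.

For $\zeta\in E$, let $\mathcal E_\zeta$ be the tensor product over $j\le q$ of the solution spaces of

$$\prod_I\Big(\frac{d}{db_j}-i(\Theta_I^\top\zeta)_j\Big)\psi=0.$$

This space has dimension $D^q$ and contains each function $b\mapsto e^{i\zeta\cdot\Theta_Ib}$. Solutions with standard initial conditions at zero give a basis that is analytic in $(\zeta,b)$.

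By Lemma A.2 with $n=d-q$, for almost every $\eta$ evaluation on $B$ is injective on every $\mathcal E_\zeta$. The Moore–Penrose inverse of the evaluation matrix then gives coefficients $c_z(\zeta,b)$, smooth in $\zeta$, such that

$$\psi(b)=\sum_zc_z(\zeta,b)\,\psi(b(z))\qquad(\psi\in\mathcal E_\zeta).$$

It follows that $\hat F_b=\sum_zc_z(\cdot,b)\hat F_{b(z)}=0$ for every $b$. So $G\equiv0$, and we conclude as in Theorem 4.2(a). The proofs of equivalence and of Theorem 4.1 do not use boundedness. □

### A.5 Proof of Theorem 4.5

**Step 1. Equivalence.** By [2, Theorem 8], a finite mixture of products of at least three measures, with positive weights and linearly independent components in each coordinate, is determined up to relabelling. For each $z$, a second admissible law therefore agrees with the true one up to a permutation $\sigma_z$.

Both laws have the form (3). So for any $z,z'$ there is a positive function $\varrho$, not depending on $u$, such that

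$$p_1(\cdot\mid\sigma_zu)\propto\varrho\;p_1(\cdot\mid\sigma_{z'}u).$$

Multiplying over $u$ shows that $\varrho^K$, and hence $\varrho$, is constant. Linear independence then forces $\sigma_z=\sigma_{z'}$.

**Step 2. Part (a).** If $f\in\mathcal F_k$ has conditional mean zero, then

$$\sum_ux_u\,f(a,u)P_u(a)=0\quad\text{for almost every }a.\tag{7}$$

For $k=d$ the claim is immediate, so let $k<d$.

Say that a bounded function $g_j$ on $\mathcal A_j$ has *type $v$* if $\int g_j\,p_j(\cdot\mid u)=0$ for every $u\ne v$. Linear independence provides bounded functions dual to the $K$ densities. Every bounded function is therefore a finite sum of functions that have a type.

Take $g(a)=\prod_jg_j(a_j)$ with $g_j$ of type $v_j$, and put

$$\gamma_u=\int g(a)f(a,u)P_u(a)\,da.$$

Suppose that fewer than $d-k$ of the $v_j$ equal $u$. Then every set $I$ of size $k$ omits some $j$ with $v_j\ne u$. Integration over that $a_j$ removes the term $f_I$, so $\gamma_u=0$.

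At most $\ell$ of the $\gamma_u$ are therefore nonzero. Equation (7) gives $\sum_u\gamma_ux_u=0$, so all of them vanish. By multilinearity, the finite signed measure $f(a,u)P_u(a)\,da$ annihilates every product of bounded functions. It is thus zero, and $f(A,U)=0$ almost surely.

**Step 3. Part (b).** Let $\sum_{u\in\mathcal K}c_ux_u=0$, where $|\mathcal K|=\ell$ and $c\ne0$. Put $c_u=0$ outside $\mathcal K$. Choose $v_1,\dots,v_d\in\mathcal K$ so that each element occurs at least $d-k$ times. Define

$$\rho(a)=\prod_jp_j(a_j\mid v_j),\qquad f(a,u)=c_u\,\rho(a)/P_u(a).$$

The function $f(\cdot,u)$ does not depend on the coordinates with $v_j=u$, so $f\in\mathcal F_k$. It satisfies (7), and

$$\sum_uP(u)f(a,u)=\rho(a)\sum_{u\in\mathcal K}P(u)\,c_u/P_u(a).\tag{8}$$

We claim that the functions $1/P_u$, $u\in\mathcal K$, are independent. Fix $u_0\in\mathcal K$. Since $\ell\le d$, each other $u\in\mathcal K$ can be assigned its own coordinate $j$. On that coordinate choose a linear functional that annihilates $1/p_j(\cdot\mid u)$ but not $1/p_j(\cdot\mid u_0)$. This is possible because the two are not proportional. On the unassigned coordinates use point evaluations. The tensor product of these functionals is nonzero on $1/P_{u_0}$ and zero on the others, which proves the claim.

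Hence (8) is nonzero for some $a$. Bernoulli rewards with means $\frac12\pm\epsilon f$ show failure. □

### A.6 Proof of Proposition 5.1

Let $\epsilon$ be the quantity in braces. Let $\hat r$ and $\hat P$ be the $\hat w$-weighted empirical reward and transition row at $(t,s)$.

Given which trajectories visit $(t,s)$, their observations at that step are i.i.d. Apply Hoeffding's inequality to $\pm wR_t$ and to $w\sigma(S_{t+1})$ for all $\sigma\in\{\pm1\}^{\mathcal S}$, and take a union bound. Replacing $w$ by $\hat w$ changes each average by at most $\|\hat w-w\|_\infty$. With probability at least $1-\beta$, we thus have $|\hat r-r^\pi|\le\epsilon$ and $\|\hat P-P^\pi\|_1\le\epsilon$ at every $(t,s)$.

Before clipping, the error at step $t$ equals

$$(\hat r-r^\pi)+(\hat P-P^\pi)\hat V_{t+1}+P^\pi(\hat V_{t+1}-V_{t+1}).$$

The matrix $P^\pi$ is stochastic, and clipping cannot increase the error. Therefore

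$$\|\hat V_t-V_t\|_\infty\le(T-t)\,\epsilon+\|\hat V_{t+1}-V_{t+1}\|_\infty .$$

Summing over $t$ gives $\|\hat V_0-V_0\|_\infty\le T^2\epsilon$. □
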